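# Improved entropic uncertainty relations for non-conjugated Rényi indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the position–momentum uncertainty relation of Zozor, Portesi and Vignat for pure states on $\mathbb R^d$, with finite Rényi indices $\alpha\le\beta$ strictly below the conjugation curve. In every dimension, we improve the known lower bound on the entropy sum by a positive term, which tends to infinity with $d$. For $\beta\ge1$ we determine the order of the best such term: $d^{1/3}$ if $\beta=1$, and $\ln d$ if $\beta>1$. For $\beta\ge2$ it equals $\frac{\ln d}{2(\beta-1)}+O(1)$. For $\beta<1$ we obtain a gain of order $d^{1/3}$ over the Shannon bound, without a matching upper bound.

*Keywords:* entropic uncertainty relation, Rényi entropy, Hausdorff–Young inequality, large dimension

## 1. Introduction

Entropic uncertainty relations say that a wavefunction and its Fourier transform cannot both have small entropy [2–4]. For Rényi entropies with conjugated indices, the optimal relation is known and Gaussians saturate it [5,6]. Zozor, Portesi and Vignat [1] extended it to all indices below the conjugation curve, and showed that no relation holds above the curve. They suspected that their bound is not sharp off the curve, and the optimal bound is again listed as unknown in [7].

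Their argument uses only the monotonicity of the Rényi entropy in its index. Monotonicity is tight when $|\Psi|$ is constant on its support, whereas the conjugated relation is tight when $\Psi$ is Gaussian. We measure the conflict between these two requirements.

Section 2 recalls the known bounds and the theorems we use. Section 3 states the new relations, and Section 4 lists what remains open. The main proofs are in the appendices.

## 2. Earlier results on Rényi uncertainty relations

Let $\Psi\in L^2(\mathbb R^d)$ be normalized, and let $\widehat\Psi(\xi)=\mathcal F\Psi(\xi)=(2\pi)^{-d/2}\int\Psi(x)e^{-ix\cdot\xi}dx$. The Rényi entropy and entropy power of the position $A$ are
$$H_\lambda(A)=\frac1{1-\lambda}\ln\int|\Psi|^{2\lambda},\qquad N_\lambda(A)=e^{H_\lambda(A)/d}.$$
Here $H_0=\ln|\{\Psi\ne0\}|$, $H_1$ is the Shannon entropy, and $H_\infty=-\ln\|\Psi\|_\infty^2$. For the momentum $\widetilde A$, replace $\Psi$ by $\widehat\Psi$. For $\lambda\ge\frac12$, put
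$$\tilde\lambda=\frac{\lambda}{2\lambda-1},\qquad B(\lambda)=\pi\,\lambda^{\frac1{2(\lambda-1)}}\,\tilde\lambda^{\frac1{2(\tilde\lambda-1)}},$$
with $B(1)=e\pi$ and $B(\frac12)=B(\infty)=2\pi$.

Let $\mathcal D=\{1/\alpha+1/\beta\ge2\}$, and let $\mathcal C$ be the curve $1/\alpha+1/\beta=2$. By symmetry we always take $\alpha\le\beta$. The main result of [1] is
$$N_\alpha(A)N_\beta(\widetilde A)\ge B(\max\{\beta,\tfrac12\}),\qquad(\alpha,\beta)\in\mathcal D.\tag{1}$$
When $\beta\le1$, monotonicity and the Shannon relation [3,4] immediately give the better constant $e\pi$. We take this as known and define, on $\mathcal D\setminus\mathcal C$,
$$\Delta_d(\alpha,\beta)=\inf_\Psi\big[H_\alpha(A)+H_\beta(\widetilde A)\big]-d\ln B(\max\{\beta,1\})\ \ge0.\tag{2}$$
The infimum is over states with $H_\alpha(A)<\infty$, for which the sum is well defined.

Two lines of later work bear on $\Delta_d$.

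* At $(\frac12,\frac12)$, the bound $\Delta_d\ge0$ is an $L^2$–$L^1$ inequality used by Edwin [8]. In [9] he finds a better, optimal exponential rate for *radial* functions. For general functions, the bound available there is still $\Delta_d\ge0$.
* In each fixed dimension, indicator functions obey the Hausdorff–Young inequality with a constant strictly smaller than Beckner's [10–12]. For even exponents, explicit constants can be obtained by rearrangement [11,13].

We know of no earlier lower bound on $\Delta_d$ that grows with $d$.

Our proofs use four theorems.

**Beckner [3].** Let $0\le r\le\frac12$, $1/p=\frac12+r$ and $1/q=\frac12-r$. On $\mathbb R^m$ one has $\|\hat f\|_q\le e^{-mrb(r)}\|f\|_p$, where
$$b(r)=\ln B(q/2)=\ln(e\pi)-\sum_{n\ge1}\frac{(2r)^{2n}}{2n(2n+1)}\ \ge\ \ln(e\pi)-2r^2.$$
Equality holds on the set $\mathfrak G$ of functions $z\,e^{-x\cdot Mx+v\cdot x}$, with $M$ real positive definite, $v\in\mathbb C^m$ and $z\in\mathbb C$. By Hölder's inequality, for all integrable $P,Q\ge0$,
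$$\|Q^r\mathcal FP^r\|_{L^2\to L^2}\le e^{-mrb(r)}\Big(\int P\int Q\Big)^r.\tag{3}$$

**Christ [10, Theorem 1.1].** If $0<r<\frac12$ and $\|f\|_p=1$, then $e^{mrb(r)}\|\hat f\|_q\le1-c(p,m)\operatorname{dist}_{L^p}(f,\mathfrak G)^2$, with $c(p,m)>0$.

**Nazarov [14].** For $\psi\in L^2(\mathbb R)$ and sets $E,F$ of finite measure,
$$\|\psi\|_2^2\le Ce^{C|E||F|}\Big(\int_{E^c}|\psi|^2+\int_{F^c}|\hat\psi|^2\Big).$$

**Kolmogorov–Rogozin [15].** If $n$ probability measures on $\mathbb R$ each give mass at most $\frac9{10}$ to every unit interval, then their convolution gives mass at most $C/\sqrt n$ to every unit interval.

## 3. Improved relations with non-conjugated indices

### 3.1. Larger index at most one

**Result 1.** *For $d\ge1$ and $0\le\alpha<1$, put*
$$\Lambda=\min\big\{(1-\alpha)d,\ \sqrt{(1-\alpha)d},\ d^{1/3}\big\}.$$
*There are absolute constants $c,C>0$ such that*
$$c\Lambda\le\Delta_d(\alpha,1)\le C\Lambda.$$
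*Consequently, $H_\alpha(A)+H_\beta(\widetilde A)\ge d\ln(e\pi)+c\Lambda$ for all $\beta\le1$ and all states with $H_\alpha(A)<\infty$.*

The proof is in Appendix A. Informally, the exponent $\frac13$ arises as follows. If $H_\alpha(A)-H_1(A)$ is of order $w\gg1$, then $-\ln|\Psi|^2$ is concentrated in a window of width about $w$. On the other hand, a block of $m$ coordinates that nearly saturates the Shannon relation makes this quantity fluctuate by $\sqrt m$. So every block of about $w^2$ coordinates must lose a constant, and the total loss is about $w+d/w^2$.

Take $\alpha=\beta=\frac12$ and pass to the Fourier kernel $e^{-2\pi ix\cdot\xi}$ used in [8,9]. Result 1 becomes
$$\|f\|_2^2\le e^{-cd^{1/3}}\Big(\frac2e\Big)^{d/2}\|f\|_1\|\hat f\|_1\qquad\text{whenever }f,\hat f\in L^1(\mathbb R^d).$$
This improves the inequality of [8] by a superpolynomial factor, with no symmetry assumption on $f$.

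### 3.2. Larger index above one

**Result 2.** *Let $1<\beta<\infty$ and $0\le\alpha<\tilde\beta$. There is $c=c(\alpha,\beta)>0$ such that, for all $d\ge1$,*
$$c\ln(d+1)\le\Delta_d(\alpha,\beta)\le\frac{\ln(5d)}{2(\beta-1)}.$$
*If moreover $\beta\ge2$, then*
$$\Delta_d(\alpha,\beta)=\frac{\ln d}{2(\beta-1)}+O_{\alpha,\beta}(1).$$

The proof is in Appendix B. As a special case, fix $2<q<\infty$. For indicator functions, the best $L^p\to L^q$ constant of the Fourier transform lies between $(5d)^{-1/(2q)}$ and $(d+1)^{-c(q)}$ times Beckner's constant.

### 3.3. Sharpness of the earlier bound

**Result 3.** *Let $(\alpha,\beta)\in\mathcal D$ with $\alpha\le\beta$. In any given dimension, (1) is optimal if and only if $(\alpha,\beta)\in\mathcal C$ or $\beta=\infty$. It is the best bound valid in all dimensions simultaneously if and only if $\beta\ge1$.*

Indeed, Gaussians give equality on $\mathcal C$, and normalized indicator functions give equality when $\beta=\infty$. Elsewhere the optimal constant is $B(\max\{\beta,1\})e^{\Delta_d/d}$, and $\Delta_d>0$ by Results 1 and 2. If $\beta\ge1$, then $\Delta_d/d\to0$. If $\beta<1$, the constant in (1) is smaller than $e\pi$.

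## 4. Conclusions

For finite indices off the conjugation curve, the bound of [1] can be improved in every dimension. When $\beta\ge1$, we have found the leading term of the optimal entropy sum and the order of the next term. In that range Gaussians are not minimizers in large dimension, since their excess in (2) is proportional to $d$.

Several points are not settled. For fixed $\alpha\le\beta<1$ we know only that $cd^{1/3}\le\Delta_d$, and Gaussians give $\Delta_d\le Cd$ when $\alpha>0$. We therefore do not decide whether $e\pi$ can be replaced there by a larger constant independent of $d$, as the radial result of [9] suggests. The coefficient of $\ln d$ remains open for $1<\beta<2$. Finally, we give no numerical values for the constants $c$.

## Appendix A. Proof of Result 1

All constants in this appendix are absolute, and $h$ denotes Shannon entropy.

### A.1. Triples and their splitting

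A *triple* on $\mathbb R^m$ is $\tau=(\psi,P,Q)$, where $\psi$ is a normalized Schwartz function and $P,Q$ are Schwartz probability densities. We require that
$$X=-\ln P,\qquad Y=-\ln Q-m\ln(e\pi)$$
be integrable against $|\psi|^2$ and $|\hat\psi|^2$ respectively. A logarithm is set to $0$ where its argument vanishes or is undefined. Functions of $\xi$ act as Fourier multipliers. By Gibbs' inequality and the Shannon relation,
$$\epsilon(\tau):=\int X|\psi|^2+\int Y|\hat\psi|^2\ \ge\ \delta(\psi):=h(|\psi|^2)+h(|\hat\psi|^2)-m\ln(e\pi)\ \ge0.$$

Split the coordinates into consecutive groups $x_1,\dots,x_n$ of sizes $m_1,\dots,m_n$. Factor $P$ and $Q$ in opposite orders:
$$P=\prod_kP_k(x_k\mid x_{>k}),\qquad Q=\prod_kQ_k(\xi_k\mid\xi_{<k}).\tag{A.1}$$
Put $U_k=-\ln P_k$ and $V_k=-\ln Q_k-m_k\ln(e\pi)$. These are integrable against $|\psi|^2$ and $|\hat\psi|^2$. Indeed, relative entropy decreases under marginalization, and Schwartz densities have absolutely convergent entropy.

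Measure the commuting observables $(\xi_{<k},x_{>k})$ in the state $\psi$. The conditional state $\psi_k$ on $\mathbb R^{m_k}$ is a normalized slice of a partial Fourier transform of $\psi$. Almost surely, $\tau_k=(\psi_k,P_k,Q_k)$ is a triple. By Plancherel's theorem,
$$\epsilon(\tau)=\sum_k\mathbb E\,\epsilon(\tau_k).\tag{A.2}$$
When $n=2$, let $I$ be the mutual information of $\xi_1$ and $x_2$. The chain rule gives
$$\delta(\psi)=\mathbb E\,\delta(\psi_1)+\mathbb E\,\delta(\psi_2)+2I.\tag{A.3}$$

Fix $0<t\le\frac12$. For a family of vectors $\phi_s$, write $[\![\phi_s]\!]^2=t^{-1}\int_0^t\|\phi_s\|_2^2\,ds$. The first lemma is a quantitative version of Hirschman's differentiation argument [2]. It uses the usual analytic family from complex interpolation.

**Lemma 1.** *Every triple satisfies $[\![e^{isX}\psi-e^{-isY}\psi]\!]^2\le C(t\epsilon(\tau)+mt^3)$.*

*Proof.* We may assume $mt^3\le1$. With the inner product antilinear in its first argument, set
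$$\Theta(z)=\langle e^{-\bar zY}\psi,e^{-zX}\psi\rangle.$$
Since $X$ and $Y$ are bounded below, $\Theta$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le t$, and holomorphic inside it. With $r=\operatorname{Re}z$, inequality (3) gives $|\Theta(z)|\le e^{2mr^3}\le1+7mt^2r$. Hence
$$u(z)=1-\operatorname{Re}\Theta(z)+7mt^2\operatorname{Re}z$$
is nonnegative and harmonic. For real $r>0$,
$$1-\Theta(r)=\langle\psi,(1-e^{-rX})\psi\rangle+\langle\psi,(1-e^{-rY})\psi\rangle-\langle(1-e^{-rY})\psi,(1-e^{-rX})\psi\rangle.$$
By dominated convergence, both vectors in the last term have squared norm $o(r)$. Thus $u(r)/r\to\epsilon(\tau)+7mt^2$ as $r\to0$.

The Poisson kernel of the strip, from $r$ to $is$, is
$$\frac1{2t}\,\frac{\sin(\pi r/t)}{\cosh(\pi s/t)-\cos(\pi r/t)}.$$
It is at least $cr/t^2$ when $|s|\le t$ and $r\le t/2$. Therefore $t^{-2}\int_{-t}^tu(is)\,ds\le C(\epsilon(\tau)+mt^2)$. Finally, $\|e^{isX}\psi-e^{-isY}\psi\|_2^2=2u(-is)$. ∎

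Applying the lemma to $\tau_1$, averaging, and using (A.2), we obtain for every splitting
$$[\![e^{isU_1}\psi-e^{-isV_1}\psi]\!]^2\le C(t\epsilon(\tau)+mt^3).\tag{A.4}$$

### A.2. A small deficit forces fluctuations

Let $W$ be a real random variable and $W'$ an independent copy. Define
$$v(W)=\frac1t\int_0^t\big(1-|\mathbb Ee^{isW}|^2\big)ds=\mathbb E\,k(t(W-W')),\qquad k(u)=1-\frac{\sin u}u\asymp\min\{1,u^2\}.$$
If $W$ is an observable in the state $\psi$, then $v(W)=\min_{c(\cdot)}[\![e^{isW}\psi-c(s)\psi]\!]^2$. These formulas give three properties.

* **(V1)** $v(-W)=v(W)$, and conditioning does not increase $v$ on average.
* **(V2)** $|\sqrt{v(W_1)}-\sqrt{v(W_2)}|\le[\![e^{isW_1}\psi-e^{isW_2}\psi]\!]$, whether or not $W_1$ and $W_2$ commute.
* **(V3)** $1-|\mathbb Ee^{isW}|^2\le Cv(W)$ for $0\le s\le t$.

**Lemma 2.** *Let $W_1$ and $W_2$ be functions, respectively, of two random vectors with a joint density and mutual information $I$. For $0\le a\le1$,*
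$$v(W_1+W_2)\ge\min\{v(W_1)+v(W_2),a\}-Ca^2-10I.$$

*Proof.* Let $\rho$ be the joint density, $\rho'$ the product of its marginals, and $J=\sqrt\rho-\sqrt{\rho'}$. Then $\int J^2\le I$ and $\rho-\rho'=2J\sqrt{\rho'}+J^2$.

Fix $s$, and put $\zeta_j=e^{isW_j}-\mathbb Ee^{isW_j}$ and $v_j=\mathbb E|\zeta_j|^2$. By Cauchy–Schwarz,
$$|\mathbb E\zeta_1\zeta_2|\le2\sqrt{v_1v_2I}+4I.$$
With $u=v_1+v_2-v_1v_2\ge\max\{v_1,v_2\}$, it follows that
$$1-|\mathbb Ee^{is(W_1+W_2)}|^2\ge u-2|\mathbb E\zeta_1\zeta_2|\ge u(1-4\sqrt I)-8I.$$
Average over $s$, and let $\bar u$ be the average of $u$. Since $v\ge0$, the inequality remains true with $\min\{\bar u,a\}$ in place of $\bar u$. Using $4a\sqrt I\le2a^2+2I$, we get
$$v(W_1+W_2)\ge\min\{\bar u,a\}-2a^2-10I.$$
If $\bar u\ge a$, we are done. Otherwise both $v(W_j)$ are less than $a$, and (V3) gives $\bar u\ge v(W_1)+v(W_2)-Ca^2$. ∎

Write $v(\tau)$ for $v(X)$ in the state $\psi$.

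**Lemma 3.** *There is $\eta>0$ such that, if $m$ is a power of two and $t^2m\le\eta$, every triple on $\mathbb R^m$ satisfies $v(\tau)\ge ct^2m-C\epsilon(\tau)$.*

*Proof.* For $m=2^j$, we prove by induction that
$$v(\tau)\ge c_jt^2m-K_j\epsilon(\tau)-5\delta(\psi),\qquad c_j\le1.\tag{A.5}$$

*The case $m=1$.* We claim that $v(\tau)\ge c_0t^2-\epsilon(\tau)$ when $c_0$ and $t$ are small. Otherwise $\epsilon(\tau)\le t^2$ and $v(\tau)<c_0t^2$. Then some real $y$ satisfies $\mathbb Ek(t(X-y))<c_0t^2$. By Lemma 1 and the triangle inequality,
$$\mathbb Ek(t(Y+y))\le C(c_0+t)t^2.$$
So the events $X>y+1$ and $Y>1-y$ have probability at most $C(c_0+t)$. In other words, $\psi$ and $\hat\psi$ have at most this much mass outside
$$E=\{P\ge e^{-y-1}\},\qquad F=\{Q\ge e^{y-1}/(e\pi)\},$$
respectively. But $|E||F|\le e^3\pi$, which contradicts Nazarov's theorem for small $c_0$ and $t$. Thus (A.5) holds with $K_0=1$.

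*The induction step.* Split the coordinates into two halves, and put $a=t^2m$ and $\epsilon=\epsilon(\tau)$. The right side of (A.4) is $w=Ct(\epsilon+a)$. We have $e^{isX}\psi=e^{isU_2}e^{isU_1}\psi$, and $U_2$ commutes with $V_1$. Hence (V1) and (V2) give
$$\sqrt{v(X)}\ge\sqrt{v(U_2-V_1)}-\sqrt w,\qquad\sqrt{v(V_1)}\ge\sqrt{v(U_1)}-\sqrt w.$$
An inequality $\sqrt x\ge\sqrt y-\sqrt w$ implies $x\ge\min\{y,a\}-2\sqrt{aw}$, and here $\sqrt{aw}\le C\sqrt t\,(a+\epsilon)$.

Conditioning on $x_2$ gives $v(U_1)\ge\mathbb Ev(\tau_1)$. Conditioning on $\xi_1$ gives $v(U_2)\ge\mathbb Ev(\tau_2)$. Now apply Lemma 2 to $U_2(x_2)$ and $-V_1(\xi_1)$. Together these bounds yield
$$v(\tau)\ge\min\{\mathbb Ev(\tau_1)+\mathbb Ev(\tau_2),a\}-Ca^2-10I-C\sqrt t\,(a+\epsilon).$$
By the induction hypothesis, (A.2) and (A.3), the minimum is at least $c_{j-1}a-K_{j-1}\epsilon-5(\delta(\psi)-2I)$. The terms in $I$ cancel, so (A.5) holds with
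$$c_j=c_{j-1}-C(t^22^j+\sqrt t),\qquad K_j=K_{j-1}+C\sqrt t.$$
As long as $t^22^j\le\eta$, the total change in either constant is at most $C(\eta+\sqrt t\ln(1/t))$. Since $t\le\sqrt\eta$, this is less than $c_0/2$ for small $\eta$. We conclude using $\delta(\psi)\le\epsilon$. ∎

### A.3. The lower bound

For $\alpha\le\frac12$ we have $\Lambda\asymp d^{1/3}$. By monotonicity we may therefore assume $\alpha\ge\frac12$. Put $\theta=1-\alpha$.

*Reduction to Schwartz states.* Suppose $H_\alpha(A)$ and $H_1(\widetilde A)$ are finite. Then $\widehat\Psi$ lies in the Orlicz space of the convex doubling function $s^2\ln(e+1/s)$. Smooth cutoff and mollification give Schwartz functions $\Psi_n\to\Psi$ in $L^2\cap L^{2\alpha}$. These operations exchange roles under $\mathcal F$, so $\widehat\Psi_n\to\widehat\Psi$ in the Orlicz space.

Along a subsequence, dominated convergence applies to the positive part of the momentum entropy integrand, and Fatou's lemma to its negative part. After normalization, $H_\alpha$ converges and the upper limit of the momentum entropies is at most $H_1(\widetilde A)$. It therefore suffices to treat Schwartz states.

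*Concentration of $X$.* Take $\tau=(\Psi,|\Psi|^2,|\widehat\Psi|^2)$ and $H=H_\alpha(A)$. The excess to be bounded is
$$\Delta=\epsilon(\tau)+(H-H_1(A)),$$
and both terms are nonnegative. The variable $Z=\theta(X-H)$ satisfies $\mathbb Ee^Z=1$, so $\mathbb E(e^Z-1-Z)\le\theta\Delta$. Hence
$$\mathbb E\min\{\theta(X-H)^2,|X-H|\}\le C\Delta.$$
Since $|e^{isy}-1|^2\le\min\{t^2y^2,2t|y|\}$ for $0\le s\le t$, we obtain
$$[\![e^{isX}\Psi-e^{isH}\Psi]\!]^2\le C(t+t^2/\theta)\Delta.\tag{A.6}$$

*Choice of a block.* Let $m\in[d^{2/3}/2,d]$ be a power of two. Put $t=\kappa/\sqrt m$, where $\kappa\le\sqrt\eta$ is a small constant. By (A.2), one of the first $\lfloor d/m\rfloor$ consecutive blocks of length $m$ has mean deficit at most $2m\Delta/d$.

Regroup the coordinates into three groups: those before this block, the block itself, and those after it. The outer groups may be empty. Then $\mathbb E\epsilon(\tau_2)\le2m\Delta/d$.

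Both $V_1$ and $U_3$ are functions of the outcome $(\xi_1,x_3)$ that defines $\tau_2$. The variational formula for $v$ therefore gives
$$\mathbb Ev(\tau_2)\le[\![e^{isU_2}\Psi-e^{is(H+V_1-U_3)}\Psi]\!]^2=[\![e^{is(U_2+U_3)}e^{-isV_1}\Psi-e^{isH}\Psi]\!]^2.$$
Bound the right side by (A.4) and (A.6), and the left side by Lemma 3. This yields
$$\kappa^2\le C\Big(\frac md+t+\frac{t^2}\theta\Big)\Delta+Cdt^3.$$
Here $dt^3\le3\kappa^3$ and $t\le3m/d$. Fix $\kappa$ small enough to absorb the last term. Then
$$\Delta\ge c\min\{d/m,\ \theta m\}.$$
Let $m_0$ be the point of $[d^{2/3},d]$ closest to $\sqrt{d/\theta}$, and take $m\in(m_0/2,m_0]$. This gives $\Delta\ge c\Lambda$. The statement for $\beta\le1$ follows by monotonicity.

### A.4. The upper bound

Let $G=\pi^{-d/2}e^{-|x|^2}$ and $L=-\ln G$. Fix a nonzero smooth real function $\chi$ supported in $[-1,1]$. For $0<w\le\sqrt d/4$, take
$$\Psi\propto\sqrt G\;\chi\big((|x|^2-d/2)/w\big),\qquad\bar L=\int L|\Psi|^2.$$
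Gibbs' inequality gives $H_1(\widetilde A)\le\frac d2\ln\pi+\|\nabla\Psi\|_2^2$. Integration by parts gives
$$\|\nabla\Psi\|_2^2+\|x\Psi\|_2^2=d+\int|\nabla(\Psi/\sqrt G)|^2G.$$
Under $G$, the density of $|x|^2$ is proportional to $s^{d/2-1}e^{-s}$. It varies by a bounded factor on $|s-d/2|\le w$. Hence the last integral is at most $Cd/w^2$, and
$$\bar L+H_1(\widetilde A)\le d\ln(e\pi)+Cd/w^2.$$

On the support of $\Psi$, the function $L$ varies by at most $2w$. Since $\int e^{-L}=1$, we have $H_\alpha(A)\le H_0(A)\le\bar L+2w$. The choice $w=d^{1/3}/4$ gives $\Delta_d(\alpha,1)\le Cd^{1/3}$. This settles the case $\alpha\le\frac12$.

For $\alpha\ge\frac12$, Hölder's inequality and Hoeffding's lemma give
$$H_\alpha(A)\le\frac\alpha\theta\ln\int e^{\theta L/\alpha}|\Psi|^2\le\bar L+\theta w^2.$$
If $\theta d\ge1$, take $w=(d/\theta)^{1/4}/4$ to get $\Delta_d(\alpha,1)\le C\sqrt{\theta d}$. If $\theta d\le1$, use $\Psi=\sqrt G$, whose excess is $\frac d2\big(\frac{-\ln\alpha}{\theta}-1\big)\le\theta d$. ∎

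## Appendix B. Proof of Result 2

Constants may now depend on $\alpha$ and $\beta$. Put $p=2\tilde\beta$, $q=2\beta$, $r=\frac12-\frac1q$ and $b=b(r)$. Note that $rq=\beta-1$.

### B.1. Reformulation and upper bound

The excess of a state $\Psi$ in (2) is
$$\Delta=D-\frac1r\ln R,\qquad D=H_\alpha(A)-H_{\tilde\beta}(A)\ge0,\qquad R=e^{drb}\frac{\|\widehat\Psi\|_q}{\|\Psi\|_p}\le1.\tag{B.1}$$
Let $P=|\Psi|^p/\|\Psi\|_p^p$, and regard $S=-\ln P-H_{\tilde\beta}(A)$ as a random variable under $P$. Put $a_+=1-\alpha/\tilde\beta$, $a_-=1/\tilde\beta-1$ and $a_0=\min\{a_+,a_-\}>0$. Direct substitution gives
$$\mathbb Ee^{a_+S}=e^{(1-\alpha)D},\qquad\mathbb Ee^{-a_-S}=1,\qquad\text{hence}\quad\mathbb Ee^{a_0|S|}\le2e^D.\tag{B.2}$$

Let $\mathbb B=\{|x|^2\le d/2\}$. By Stirling's formula,
$$|\mathbb B|\ge(e\pi)^{d/2}/\sqrt{5d}.\tag{B.3}$$
Take $\Psi\propto1_{\mathbb B}$, so that $D=0$. The Gaussian $g=e^{-|x|^2/q}$ satisfies $\|\hat g\|_p=e^{drb}\|g\|_q$. By Parseval's identity and Hölder's inequality,
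$$R\ge\frac{\langle g,1_{\mathbb B}\rangle}{\|g\|_q|\mathbb B|^{1/p}}\ge\big(|\mathbb B|(e\pi)^{-d/2}\big)^{1/q}\ge(5d)^{-1/(2q)}.$$
This proves the upper bound.

### B.2. A weighted inequality on the line

For probability densities $P,Q$ on $\mathbb R^m$, put
$$T=e^{mrb}Q^r\mathcal FP^r,\qquad X=-\ln P,\qquad Y=-\ln Q.$$
By (3), $T$ is a contraction on $L^2$.

In this subsection $m=1$. Let $u$ be a unit vector vanishing where $P=0$, and put $\varepsilon=1-\|Tu\|_2^2$. We write $f\approx f'$ if $\|f-f'\|_2\le C\sqrt\varepsilon$.

**Lemma 4.** *There are Gaussian densities $G,G'$ with $h(G)+h(G')=h_*:=\ln(2\pi e/\sqrt{pq})$ such that*
$$|u|\approx\sqrt P\approx\sqrt G,\qquad|Tu|\approx\sqrt Q\approx\sqrt{G'}.$$

*Proof.* We may assume that $\varepsilon$ is small. We use two standard facts.

1. If $\rho_1,\rho_2\ge0$ have mass at most one and $0<\lambda<1$, the refined Young inequality [16] gives
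$$\min\{\lambda,1-\lambda\}\,\|\sqrt{\rho_1}-\sqrt{\rho_2}\|_2^2\le1-\int\rho_1^\lambda\rho_2^{1-\lambda}.$$
2. For $1\le s\le q$, the Mazur map $f\mapsto|f|^{q/s-1}f$ is Lipschitz from the unit ball of $L^q$ to $L^s$.

Put $\phi=P^ru$, $F=e^{rb}\hat\phi$ and $K=e^{rb}\mathcal F^{-1}(|F|^{q-2}F)$. Then
$$\sqrt{1-\varepsilon}=\|Q^rF\|_2\le\|F\|_q\le\|\phi\|_p\le1,\qquad\|K\|_q\le1,\qquad\langle K,\phi\rangle=\|F\|_q^q.$$
Fact 1 gives $\sqrt P\approx|u|$, $\sqrt Q\approx|F|^{q/2}$ and $|K|^{q/2}\approx|\phi|^{p/2}$. Moreover, $|\phi|^{p/2}$ lies pointwise between $\sqrt P$ and $|u|$. Likewise, $|Tu|$ lies between $\sqrt Q$ and $|F|^{q/2}$.

Christ's theorem provides $\phi_0\in\mathfrak G$ with $\|\phi_0\|_p=1$ and $\|\phi-\phi_0\|_p\le C\sqrt\varepsilon$. Define $F_0$ and $K_0$ from $\phi_0$ as above. By Beckner's inequality and Fact 2,
$$|F|^{q/2}\approx|F_0|^{q/2},\qquad|K|^{q/2}\approx|K_0|^{q/2}.$$
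Since $\langle K_0,\phi_0\rangle=1$, equality holds in Hölder's inequality, so $|K_0|^q=|\phi_0|^p$. Take $G=|\phi_0|^p$ and $G'=|F_0|^q$. Their variances have product $1/(pq)$, which gives the value of $h_*$. ∎

Let $Z=(N^2-1)/2$, with $N$ standard normal. It has mean $0$ and variance $\frac12$. Under any Gaussian density $G$ on $\mathbb R$, the variable $-\ln G-h(G)$ has the law of $Z$.

**Lemma 5.** *Suppose $\sqrt\rho\approx\sqrt Q\approx\sqrt G$, with $G$ Gaussian, and put $W=-\ln Q-h(G)$. If $k$ is $L$-Lipschitz, $k(0)=0$ and $|k|\le C$, then*
$$\int k(W)\rho=\mathbb Ek(Z)+O(L\sqrt\varepsilon+\varepsilon).$$
*Also, $\int_{|W|>y}\rho\le C(\varepsilon+e^{-y})$ for all $y>0$.*

*Proof.* Let $\Omega=\{\frac14\le Q/G\le4\}$. Outside $\Omega$ we have $|\sqrt Q-\sqrt G|\ge\sqrt G/2$. So $\Omega^c$ has mass $O(\varepsilon)$ under both $G$ and $\rho$.

Identify $Z$ with $-\ln G-h(G)$. On $\Omega$,
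$$|W-Z|\le\min\{2,\,4|\sqrt{Q/G}-1|\}.$$
Hence $\int_\Omega|k(W)-k(Z)|G\le CL\sqrt\varepsilon$.

Next put $J=\sqrt\rho-\sqrt G$, so that $\rho-G=2J\sqrt G+J^2$. On $\Omega$ we have $|k(W)|\le L(|Z|+2)$. Cauchy–Schwarz then gives $\int_\Omega|k(W)||\rho-G|\le C(L\sqrt\varepsilon+\varepsilon)$. This proves the first claim. The second follows from $\rho\le2G+2J^2$ and the exponential tail of $Z$. ∎

From now until the end of B.3, $d$ is large. Set
$$\kappa=d^{-2/5},\qquad\ell=d^{1/15},\qquad\Phi(y)=1/\cosh(\kappa y),$$
so that $(\kappa\ell)^3=1/d$. Call $g$ *admissible* if it is the convolution of $\Phi$ with a nonzero finite positive measure. Such a function satisfies $|g'|\le\kappa g$, and $|g^{(j)}|\le C\kappa^jg$ for $j=2,3$.

Let $\nu_P^0$ be the law of $h_*-X$ under $P$. If it gives mass at most $\frac9{10}$ to every unit interval, put $\nu_P=\nu_P^0$. Otherwise put $\nu_P=\frac9{10}\nu_P^0$. The essential point is that $\nu_P$ does not depend on $Q$.

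**Lemma 6.** *There is $\gamma=\gamma(\beta)>0$ such that, for all probability densities $P,Q$ on $\mathbb R$ and all admissible $g$,*
$$\|g(Y)^\gamma T\|\le e^{1/d}\Big(\int g\,d\nu_P\Big)^\gamma.$$

*Proof.* Normalize $g$ so that $\int g\,d\nu_P^0=1$. Put $\sigma=\frac12\min\{r,\frac12-r\}$ and $\rho=|Tu|^2$. The main step is to prove
$$\int g(Y)^{2\sigma}\rho\le1+C(\varepsilon+1/d).\tag{B.4}$$

*Step 1: a crude bound.* For integers $i,j$, let
$$T_{ji}=1_{\{j\le Y<j+1\}}\,T\,1_{\{i\le X<i+1\}},$$
and let $\pi_i$ be the $P$-mass of $\{i\le X<i+1\}$. Apply (3), with exponents $r\pm\sigma$, to the restrictions of $P$ and $Q$ to these level sets. This gives
$$\|T_{ji}\|\le Ce^{-\sigma|i+j|}\pi_i^\sigma.$$
The normalization of $g$ and the bound $|g'|\le\kappa g$ give $\pi_ig(y)\le Ce^{\kappa|i+j|}$ for $j\le y<j+1$. Thus
$$\|g(Y)^\sigma T_{ji}\|\le Ce^{-\sigma|i+j|/2}.\tag{B.5}$$
Summing over the diagonals $i+j=n$ gives $\|g(Y)^\sigma T\|\le C$. So it remains to prove (B.4) for small $\varepsilon$.

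*Step 2: distant levels.* Take $G,G'$ from Lemma 4 and put $y_0=h(G')$. Write $u=u_0+u_1$, where $u_0$ is the restriction of $u$ to $\{|X-h(G)|\le\ell/2\}$. By Lemma 5, $\|u_1\|_2^2\le C(\varepsilon+1/d)$.

Only blocks with $|i+j|\ge\ell/2-C$ connect the support of $u_0$ to $\{|Y-y_0|>\ell\}$. By (B.5),
$$\int_{|Y-y_0|>\ell}g(Y)^{2\sigma}\rho\le C\|u_1\|_2^2+Ce^{-\sigma\ell/2}\le C(\varepsilon+1/d).$$

*Step 3: nearby levels.* Put $\lambda=(\ln g)'(y_0)$ and $\mu=(\ln g)''(y_0)$. Let $[y]$ denote $y$ clipped to $[-\ell,\ell]$. For $0<s\le1$, define
$$k_s(y)=\big(g(y_0+[y])/g(y_0)\big)^s-1.$$
This function is bounded and has Lipschitz constant $O(|\lambda|+\kappa^2\ell)$. By Taylor's formula,
$$\mathbb Ek_s(\pm Z)=\tfrac14(s\mu+s^2\lambda^2)+O(1/d).$$

Put $\mathcal E=|\lambda|\sqrt\varepsilon+\varepsilon+1/d$, and note that $\kappa^2\ell\sqrt\varepsilon\le\varepsilon+1/d$. Note also that $h_*-X=y_0-(X-h(G))$. Applying Lemma 5 once with $G$ and once with $G'$ gives
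$$1\ge\int_{|y-y_0|\le\ell}g\,d\nu_P^0=g(y_0)\Big[1+\tfrac14(\mu+\lambda^2)+O(\mathcal E)\Big],$$
$$\int_{|Y-y_0|\le\ell}g(Y)^{2\sigma}\rho=g(y_0)^{2\sigma}\Big[1+\tfrac14(2\sigma\mu+4\sigma^2\lambda^2)+O(\mathcal E)\Big].$$
Use the first line to eliminate $g(y_0)$ from the second. The terms in $\mu$ cancel, and $(|\mu|+\lambda^2)^2=O(1/d)$. So the last integral is at most
$$1-\tfrac\sigma2(1-2\sigma)\lambda^2+C\mathcal E\le1+C(\varepsilon+1/d).$$
Together with Step 2, this proves (B.4).

*Step 4: conclusion.* For small $\gamma$, Hölder's inequality and (B.4) give
$$\int g(Y)^{2\gamma}\rho\le(1-\varepsilon)^{1-\gamma/\sigma}\big(1+C\varepsilon+C/d\big)^{\gamma/\sigma}\le e^{-\varepsilon/2+1/d}.$$
This proves the lemma when $\nu_P=\nu_P^0$.

For the other case, note that $Z$ gives mass at most $0.88$ to any interval of length $1.2$. Apply Lemma 5 to a trapezoidal function minus its value at $0$. It shows that $\nu_P^0$ gives mass at most $0.88+C\sqrt\varepsilon$ to any unit interval. So if $\nu_P\ne\nu_P^0$, then $\varepsilon\ge\varepsilon_1(\beta)>0$ for all $Q$ and $u$. It suffices to decrease $\gamma$ so that $e^{-\varepsilon_1/2}\le(\frac9{10})^{2\gamma}$. ∎

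### B.3. Passage to dimension $d$

**Lemma 7.** *For all probability densities $P,Q$ on $\mathbb R^d$ and all real $y_1$,*
$$\|\Phi(Y-y_1)^\gamma T\|\le Cd^{-\gamma/10}.$$

*Proof.* We replace one coordinate at a time, as in Lindeberg's proof of the central limit theorem. Factor $P$ and $Q$ as in (A.1), with groups of size one. Then
$$T=T_d\cdots T_1,\qquad T_k=e^{rb}Q_k^r\mathcal F_kP_k^r,$$
where $\mathcal F_k$ transforms the $k$th coordinate. Put $Y_k=-\ln Q_k$ and $\nu_k=\nu_{P_k(\cdot\mid x_{>k})}$. Define
$$g_d(y)=\Phi(y-y_1),\qquad g_{k-1}(y)=\int g_k(y+y')\,\nu_k(dy'),\qquad w_k=g_k(Y_1+\dots+Y_k)^\gamma.$$

Fix $(\xi_{<k},x_{>k})$. Then $y\mapsto g_k(Y_1+\dots+Y_{k-1}+y)$ is a fixed admissible function, and $w_{k-1}$ is a constant. Apply Lemma 6 on this fibre and integrate over the fibres. For every $\phi$, we obtain
$$\|w_kT_k\phi\|_2\le e^{1/d}\|w_{k-1}\phi\|_2.$$
Consequently,
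$$\|w_dT\|\le e\,\sup_x\Big(\int\Phi(y-y_1)\,(\nu_1*\dots*\nu_d)(dy)\Big)^\gamma.$$

If at least half of the $\nu_k$ have mass $\frac9{10}$, the convolution has total mass at most $(\frac9{10})^{d/2}$. Otherwise the Kolmogorov–Rogozin inequality applies to at least half of them. In both cases, every unit interval has mass at most $C/\sqrt d$. The integral is therefore at most $C/(\kappa\sqrt d)=Cd^{-1/10}$. ∎

### B.4. The logarithmic lower bound

Take $P$ and $S$ as in B.1. Put $Q=|\widehat\Psi|^q/\|\widehat\Psi\|_q^q$ and $u=P^{-r}\Psi/\|\Psi\|_p$. Then $|u|^2=P$ and $\|Tu\|_2=R$.

Up to a reflection, $T^*$ has the same form as $T$, with $P$ and $Q$ exchanged. So Lemma 7 gives $\|T\Phi(S)^\gamma\|\le Cd^{-\gamma/10}$. For large $d$, Jensen's inequality and (B.2) yield
$$R\le Cd^{-\gamma/10}\big(\mathbb Ee^{2\gamma\kappa|S|}\big)^{1/2}\le Cd^{-\gamma/10}e^{C\kappa D}.$$
Since $\kappa\to0$, (B.1) gives $\Delta\ge c\ln d$ for all $d\ge d_0(\alpha,\beta)$.

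It remains to show that $\Delta_d>0$ for each of the finitely many $d<d_0$. Suppose that $\Delta\to0$ along a sequence of states. Then $R\to1$ and $D\to0$.

By Christ's theorem in dimension $d$, the $L^1$ distance from $P$ to the Gaussian densities tends to zero. Hence $S$, suitably shifted, converges in law to $\frac12\chi_d^2$.

On the other hand, (B.2) gives
$$\mathbb E\big[a_-e^{a_+S}+a_+e^{-a_-S}\big]\to a_++a_-.$$
The function inside the expectation is strictly convex, with minimum $a_++a_-$ at $S=0$. Thus $S\to0$ in probability, a contradiction.

### B.5. The coefficient for $\beta\ge2$

Here $q\ge4$, and we combine Beckner's reduction to convolution [3] with rearrangement, as is done for even exponents in [11]. We may assume $d\ge3$.

Let $s\in(1,2]$ be the exponent conjugate to $q/2$. Beckner's inequality for $f*f$ reads $\|\hat f\|_q^2\le k_d\|f*f\|_s$, where $k_d$ is the constant that gives equality for centred real Gaussians. If $|f|\le1_E$ and $|E|=|\mathbb B|$, Riesz's rearrangement inequality [17, Theorem 3.7] and duality give
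$$\|f*f\|_s\le\|1_{\mathbb B}*1_{\mathbb B}\|_s.$$

Write $1_{\mathbb B}(x)=g(x)\,\omega(|x|^2)$, where
$$g(x)=e^{(d/2-|x|^2)/p},\qquad\omega(y)=e^{(y-d/2)/p}1_{\{y\le d/2\}},\qquad\int\omega=p.$$
Let $z$ be a centred Gaussian vector with covariance $\frac p4I$. Then
$$1_{\mathbb B}*1_{\mathbb B}(x)=(g*g)(x)\;\mathbb E\big[\omega(|x/2+z|^2)\,\omega(|x/2-z|^2)\big].$$
Decomposing $z$ along $x$ and $x^\perp$ shows that the pair $(x\cdot z,|z|^2)$ has density at most $C/(|x|\sqrt d)$. The two arguments of $\omega$ form an affine image of this pair, with Jacobian $2$. So the expectation is at most $C/(|x|\sqrt d)$.

Now $g*g\propto e^{-|x|^2/(2p)}$, $s\le2$, and $\mathbb E[1/\chi_d^2]=1/(d-2)$. It follows that
$$\|1_{\mathbb B}*1_{\mathbb B}\|_s\le Cd^{-1}\|g*g\|_s.$$
Thus $e^{drb}\|\hat f\|_q\le Cd^{-1/2}\|g\|_p$, and $\|g\|_p^p=(e\pi)^{d/2}$. By (B.3) and a dilation,
$$e^{drb}\|\hat f\|_q\le Cd^{-1/(2q)}|E|^{1/p}\qquad\text{whenever }|f|\le1_E.$$

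Finally, decompose $\Psi$ over the sets $\{j\le S<j+1\}$, whose $P$-masses we call $\pi_j$. On each set, $|\Psi|$ varies by a bounded factor. Hence
$$R\le Cd^{-1/(2q)}\sum_j\pi_j^{1/p}.$$
By (B.2), $\pi_j\le\min\{1,Ce^{D-a_0|j|}\}$, so the sum is at most $C(1+D)$. Substituting in (B.1) gives
$$\Delta\ge\frac{\ln d}{2(\beta-1)}+D-\frac1r\ln(1+D)-C\ge\frac{\ln d}{2(\beta-1)}-C'.$$
Together with the upper bound in B.1, this completes the proof. ∎

## References

[1] S. Zozor, M. Portesi, C. Vignat, Some extensions of the uncertainty principle, Physica A 387 (2008) 4800–4808; arXiv:0709.3011.

[2] I. I. Hirschman, A note on entropy, Amer. J. Math. 79 (1957) 152–156.

[3] W. Beckner, Inequalities in Fourier analysis, Ann. of Math. 102 (1975) 159–182.

[4] I. Bialynicki-Birula, J. Mycielski, Uncertainty relations for information entropy in wave mechanics, Commun. Math. Phys. 44 (1975) 129–132.

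[5] I. Bialynicki-Birula, Formulation of the uncertainty relations in terms of the Rényi entropies, Phys. Rev. A 74 (2006) 052101.

[6] S. Zozor, C. Vignat, On classes of non-Gaussian asymptotic minimizers in entropic uncertainty principles, Physica A 375 (2007) 499–517.

[7] S. Zozor, M. Portesi, P. Sanchez-Moreno, J. S. Dehesa, Position-momentum uncertainty relations based on moments of arbitrary order, Phys. Rev. A 83 (2011) 052107; arXiv:1112.6356.

[8] R. Edwin, Fourier inequalities and sign uncertainty, arXiv:2505.15994.

[9] R. Edwin, Fourier inequalities and sign uncertainty II, arXiv:2611.08224.

[10] M. Christ, A sharpened Hausdorff–Young inequality, arXiv:1406.1210.

[11] M. Christ, On an extremization problem concerning Fourier coefficients, arXiv:1506.00153.

[12] D. Maldague, A constrained optimization problem for the Fourier transform: quantitative analysis, arXiv:1802.01748.

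[13] X. Shao, Large values of the additive energy in $\mathbb R^d$ and $\mathbb Z^d$, arXiv:1308.2247.

[14] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994) 663–717.

[15] B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. 6 (1961) 94–97.

[16] F. Kittaneh, Y. Manasrah, Improved Young and Heinz inequalities for matrices, J. Math. Anal. Appl. 361 (2010) 262–269.

[17] E. H. Lieb, M. Loss, Analysis, 2nd ed., American Mathematical Society, 2001.
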